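# Convexlikeness and Lagrangian Duality for Sign Patterns of Polynomials and Signomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern is a finite list of signed monomials. We assume that every vertex of its Newton polytope is the exponent of a nonnegative term, and we ask when all systems of $m+1$ inequalities with that pattern obey the theorem of the alternative. If constants are allowed, this is equivalent to the existence of Lagrange multipliers for all programs with $m$ inequality constraints that satisfy Slater's condition. We give a finite combinatorial criterion that is necessary and sufficient for signomials when $m\ge1$ and for polynomials in real variables when $m\ge2$. For real variables and $m=1$, we classify the patterns of forms of even degree in which the pure powers have free coefficients and no mixed term is nonnegative. This classification contains the S-lemma and analogues of it in every even degree. Multiplier and duality theorems for finite-dimensional set-valued vector problems follow.

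## 1. INTRODUCTION

The proofs of Lagrangian duality use convexity only through the image of a problem. Li and Chen [13] built on this fact in set-valued vector optimization. Their multiplier, saddle point, and duality theorems rest on an assumption (A1), which says that an upper image is convex and imposes no structure on the domain. The reach of such a theory depends on which nonconvex problems have a convex upper image.

For polynomial data, several families are known in which the monomials and the signs of their coefficients guarantee duality. Dines [4] proved that two quadratic forms have a convex joint range, which leads to the S-lemma [16]. Duffin, Peterson, and Zener [5] treated geometric programs. Kim and Kojima [12] and Sojoudi and Lavaei [19] gave sign conditions for quadratic programs with many constraints, and Hu, Li, and Qi [10] treated forms of higher degree with nonpositive mixed coefficients. Other sufficient conditions use eigenvalue multiplicities [20] or continuous selections of Lagrangian minimizers [1].

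A related line of work asks when nonnegative functions with a given support have certificates built from the arithmetic-geometric mean (AM–GM) inequality [2, 11, 17]. The results closest to ours are those of Murray, Chandrasekaran, and Wierman [14] on simplicial Newton polytopes, of Forsgård and de Wolff [7], who use regular subdivisions and overlapping circuits, and of Feliu, Ferrer, and Telek [6] on nonseparable signed supports.

These results do not determine which patterns have Lagrangian duality with a given number of constraints. The necessary and sufficient conditions in [3, 18] concern the image of an individual system and do not answer this question either.

We answer it for patterns in which every vertex of the Newton polytope is the exponent of a nonnegative term. Theorem 1 gives an exact criterion for signomials with $m\ge1$ constraints and for real polynomials with $m\ge2$ constraints. In these cases duality holds for all coefficients only when an explicit AM–GM relaxation is exact. Besides the classical patterns that tolerate any number of constraints, there are patterns with every finite threshold. One constraint in real variables is exceptional because of Dines' theorem. Theorem 2 settles this case for diagonal patterns, which are defined in Section 5. For the remaining real patterns with one constraint we prove only sufficiency. The final section treats vector and set-valued problems and verifies (A1) for coercive problems with equality constraints.

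Our sufficiency proofs count the dimension of a face, as in Pataki [15]. Our necessity proofs use the degeneration of a toric variety along a regular subdivision [9].

## 2. NOTATIONS AND PRELIMINARIES

We treat two cases together. In the *positive case*, $X=(0,\infty)^n$ and exponents are real vectors. In the *real case*, $X=\mathbb R^n$ and exponents are nonnegative integer vectors. Let $X^\circ$ be the set of points of $X$ with no zero coordinate.

A *term* is a function $\tau=\pm x^a$, and we write $a(\tau)=a$. A *pattern* is a nonempty finite set $\mathcal T$ of terms, and $\mathcal F(\mathcal T)$ is the cone of their nonnegative combinations. Thus a monomial has a free coefficient when both of its signs belong to $\mathcal T$.

Let $P$ be the set of exponents of those terms that are nonnegative on $X$, and let $N$ be the set of all other terms. Throughout the paper we assume:

(N) *Newton Polytope Assumption.* $a(\tau)\in\operatorname{conv}P$ for every $\tau\in N$.

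This holds, for example, for polynomials of degree at most $d$, with $d$ even, whenever $1,x_1^d,\dots,x_n^d\in\mathcal T$.

A subset $\{x^a,-x^a\}$ of $N$ is an *opposite pair*. A set $B\subset N$ is *satisfiable* if all its terms are negative at some point of $X^\circ$. This depends only on the signs of the coordinates. In the positive case there are no opposite pairs, and every $B$ is satisfiable.

**DEFINITION 1.** The pattern has property $(\mathrm{ALT}_m)$ if, for all $f_0,\dots,f_m\in\mathcal F(\mathcal T)$, either the system $f_0<0,\dots,f_m<0$ has a solution in $X$, or some convex combination of the $f_i$ is nonnegative on $X$.

**PROPOSITION 1.** *Property $(\mathrm{ALT}_m)$ is equivalent to* (i) *below. If $\pm1\in\mathcal T$, it is also equivalent to* (ii).

(i) *If $f_0,\dots,f_m\in\mathcal F(\mathcal T)$, and $\sum_jt_jf_i(x_j)<0$ for all $i$ with finitely many $t_j>0$ and $x_j\in X$, then all $f_i$ are negative at one point.*

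(ii) *If $f_0,\dots,f_m\in\mathcal F(\mathcal T)$, the functions $f_1,\dots,f_m$ are all negative at some point, and $\alpha=\inf\{f_0:f_1\le0,\dots,f_m\le0\}$ is finite, then $f_0+\sum_{i\ge1}\lambda_if_i\ge\alpha$ on $X$ for some $\lambda_i\ge0$.*

*Proof.* For (i), separate the convex cone generated by $(f_0,\dots,f_m)(X)$ from the open negative orthant.

To obtain (ii), apply $(\mathrm{ALT}_m)$ to $f_0-\alpha,f_1,\dots,f_m$. Slater's condition makes the first weight positive.

Conversely, assume (ii). Given an unsolvable system, pass to a minimal unsolvable subsystem $f_0,\dots,f_k$. For small $\varepsilon>0$, apply (ii) to the constraints $f_i+\varepsilon\le0$, $1\le i\le k$, padded with the constant $-1$. The optimal value is nonnegative. Normalize the multipliers and let $\varepsilon\downarrow0$. ∎

For $b\in\operatorname{conv}P$, let $\Delta(b)$ be the polytope of probability vectors $\mu$ on $P$ with $\sum\mu_aa=b$. A *height* is a function $h:P\to\mathbb R$. Put
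$$\check h(b)=\min_{\mu\in\Delta(b)}\sum_a\mu_ah(a).$$
The *carrier* $\operatorname{car}(b)\subset P$ is the union of the supports of the minimizers. A *cell* is a set $\{a\in P:\ell(a)=h(a)\}$, where $\ell$ is affine and $\ell\le h$ on $P$. The cells form the regular subdivision induced by $h$.

Linear programming gives three facts. First, every carrier lies in a cell. Second, for such an $\ell$,
$$\ell(b)=\check h(b)\iff\operatorname{car}(b)\text{ lies in the cell of }\ell.\tag{1}$$
Third, since $\Delta(b)$ has finitely many vertices, for all $h'$ near $h$,
$$h'-h\equiv\gamma\text{ on }\operatorname{car}(b)\ \Longrightarrow\ \check h'(b)=\check h(b)+\gamma.\tag{2}$$

Write $\operatorname{car}(\tau)=\operatorname{car}(a(\tau))$ and $\operatorname{car}(B)=\bigcup_{\tau\in B}\operatorname{car}(\tau)$.

**DEFINITION 2.** Fix a height and let $B\subset N$. Join two terms of $B$ when their carriers meet. The *components* of $B$ are those of the resulting graph. The set $B$ is *realizable* if it is satisfiable and $\operatorname{car}(B)$ lies in a cell.

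## 3. SUPPORT CONDITIONS AND AN ALTERNATIVE THEOREM

For $m\ge1$ we consider two conditions, each required for every height.

(S1) Every $B\subset N$ that contains no opposite pair and has at most $m+1$ components is realizable.

(S2) If $\{\pm x^a\}$ is an opposite pair and $B\subset N\setminus\{\pm x^a\}$ has at most $m$ components, then $\operatorname{car}(a)\not\subset\operatorname{car}(B)$.

*Remark* 1. There are only finitely many regular subdivisions of $P$, so these conditions form a finite test. Condition (S2) is void in the positive case.

**PROPOSITION 2** (Alternative Theorem). *Assume* (S1) *and* (S2). *Let $K$ be a closed convex cone with nonempty interior in a space $E$ of dimension at most $m+1$. Let $\Phi=\sum_{\tau\in\mathcal T}\tau c_\tau$ with $c_\tau\in K$. If a positive combination of values of $\Phi$ lies in $-\operatorname{int}K$, then some value of $\Phi$ does. In particular, $(\mathrm{ALT}_m)$ holds.*

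*Proof.* For $u\in\mathbb R_+^P$, let $w_b(u)$ be the minimum of $\prod u_a^{\mu_a}$ over the vertices $\mu$ of $\Delta(b)$, with $0^0=1$. This function is continuous, concave, nondecreasing, and positively homogeneous, and $w_b(e^h)=e^{\check h(b)}$.

A *relaxed point* $(u,z)$ consists of such a $u$ and, for each opposite pair $\pm x^a$, a number $z_a$ with $|z_a|\le w_a(u)$. The relaxed points form a closed convex cone. Define
$$\hat\tau=\begin{cases}u_a&\text{if }\tau=x^a,\ a\in P,\\ \pm z_a&\text{if }\tau=\pm x^a\text{ belongs to an opposite pair},\\ -w_{a(\tau)}(u)&\text{otherwise},\end{cases}\qquad \hat\Phi=\sum_\tau\hat\tau c_\tau.\tag{3}$$
The map $\hat\Phi$ is $K$-convex and positively homogeneous. Each $x\in X^\circ$ gives the relaxed point $u_a=x^a$, $z_a=x^a$, at which $\hat\tau\le\tau(x)$ for every $\tau$. By the hypothesis and the density of $X^\circ$, the map $\hat\Phi$ takes a value $y\in-\operatorname{int}K$.

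Let $\Omega$ be the closed convex set of relaxed points with $\hat\Phi\in y-K$. The minimizers of $\sum u_a$ on $\Omega$ form a nonempty compact face. Let $(u,z)$ be an extreme point of this face, and hence of $\Omega$.

Put $h_R(a)=\log u_a$ if $u_a>0$, and $h_R(a)=-R$ otherwise. Call $b$ *active* if $w_b(u)>0$. If $b$ is active, no element of $\Delta(b)$ charges a zero coordinate of $u$. Hence its carrier for $h_R$ is independent of $R$ and lies in $\operatorname{supp}u$. If $b$ is inactive, then $\check h_R(b)\to-\infty$ as $R\to\infty$. Let
$$B=\{\tau\in N:\hat\tau=-w_{a(\tau)}(u)<0\}.$$
This set contains no opposite pair. Let $k$ be its number of components, and let $s$ be the number of *slack* pairs, that is, pairs with $|z_a|<w_a(u)$.

We first note that
$$\operatorname{supp}u=\operatorname{car}(B).\tag{4}$$
Indeed, by (2), a positive coordinate of $u$ outside $\operatorname{car}(B)$ could be decreased slightly without leaving $\Omega$.

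Next, for each component $B_j$, multiply by a number $t_j$ near $1$ both the coordinates of $u$ in $\operatorname{car}(B_j)$ and the $z_a$ of pairs having a member in $B_j$. Also vary each slack $z_a$ slightly. By (2), this gives a $(k+s)$-dimensional affine family of relaxed points on which $\hat\Phi$ is affine. Extremality forces $k+s\le m+1$. If $s\ge1$, then $k\le m$, and (4) contradicts (S2). Hence $s=0$.

By (S1), $B$ is satisfiable and $\operatorname{car}(B)$ lies in the cell of some affine $\ell_R\le h_R$. Choose $t_R>0$ and $x_R\in X^\circ$ such that $t_R|x_R^a|=e^{\ell_R(a)}$ for all $a$, with signs that make the terms of $B$ negative. Then:

- for $a\in P$, we have $t_Rx_R^a\le u_a+e^{-R}$;
- for the terms of $B$ and their opposites in $N$, we have $t_R\tau(x_R)=\hat\tau$, by (1);
- all other terms of $N$ are inactive, so $t_R\tau(x_R)\to0=\hat\tau$.

Thus $t_R\Phi(x_R)\in y-K+o(1)$, and this set lies in $-\operatorname{int}K$ for large $R$.

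The last assertion follows from Proposition 1(i) with $K=\mathbb R_+^{m+1}$. ∎

*Remark* 2. The proof shows that the nonconvex system $\Phi(x)\in-\operatorname{int}K$ is solvable exactly when the convex system $\hat\Phi(u,z)\in-\operatorname{int}K$ is. The relaxation (3) is of the type dual to the AM–GM certificates in [2, 11, 14].

## 4. NECESSITY OF THE SUPPORT CONDITIONS

Fix a height $h$. For each $\tau\in N$, fix a minimizer $\mu^\tau\in\Delta(a(\tau))$ whose support is all of $\operatorname{car}(\tau)$. For $R>0$, let $\Xi^R\subset\mathbb R^{\mathcal T}$ consist of the vectors $\xi$ with coordinates
$$p_a=te^{-Rh(a)}x^a\quad(a\in P),\qquad \xi_\tau=te^{-R\check h(a(\tau))}\tau(x)\quad(\tau\in N),$$
where $t>0$ and $x\in X^\circ$. Let $\Xi$ be the set of limits of sequences $\xi^j\in\Xi^{R_j}$ with $R_j\to\infty$. Call a point *regular* if it is the limit of a family $\xi^R\in\Xi^R$ as $R\to\infty$.

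On $\Xi^R$ and on $\Xi$ we have
$$|\xi_\tau|=\prod_ap_a^{\mu^\tau_a}.\tag{5}$$
Moreover, for $\xi\in\Xi$,
$$\operatorname{supp}p\text{ lies in a cell, and }\{\tau\in N:\xi_\tau<0\}\text{ is satisfiable.}\tag{6}$$
The second assertion is immediate. For the first, write the approximating coordinates as $e^{R_j(\ell_j(a)-h(a))}$ with $\ell_j$ affine. Then $\ell_j\le h+o(1)$ on $P$, and $\ell_j\to h$ on $\operatorname{supp}p$. By Farkas' lemma, this finite linear system has an exact solution.

Conversely, let $\Sigma$ be the cell of $\ell$. Taking $t|x^a|=e^{R\ell(a)}$ with fixed signs gives a regular point with $p=\mathbf 1_\Sigma$. At this point $\xi_\tau=\pm1$ if $\operatorname{car}(\tau)\subset\Sigma$, and $\xi_\tau=0$ otherwise. In particular, every realizable set $B$ has such a *standard point* with $\xi_\tau=-1$ for all $\tau\in B$.

For $J\subset N$, put
$$q_J(\xi)=\sum_{\tau\in J}\Big(\sum_a\mu^\tau_ap_a+\xi_\tau\Big),\qquad \Xi_J=\{\xi\in\Xi:q_J(\xi)=0\}.$$
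By (5) and the AM–GM inequality, $q_J\ge0$ on $\Xi^R$ and on $\Xi$. A point of $\Xi$ lies in $\Xi_J$ exactly when
$$p_a=-\xi_\tau\qquad(\tau\in J,\ a\in\operatorname{car}(\tau)).\tag{7}$$

**PROPOSITION 3.** *Assume $(\mathrm{ALT}_m)$. Consider at most $m+1$ linear forms $g_i$ on $\mathbb R^{\mathcal T}$ with nonnegative coefficients. If they are all negative at a positive combination of regular points of $\Xi_J$, then they are all negative at one point of $\Xi_J$.*

*Proof.* Choose $\delta>0$ so that all $g_i+\delta\sum p_a$ are negative at the given combination. For each integer $L\ge1$, the forms
$$g_i+\delta\sum p_a+Lq_J$$
are negative there too. They are therefore negative at a positive combination of points of $\Xi^R$ for some $R\ge L$.

On $\Xi^R$, each of these forms is $t$ times a member of $\mathcal F(\mathcal T)$. By Proposition 1, they are all negative at one point $\xi^L\in\Xi^R$. Normalize it by $\sum p_a=1$. The sequence $(\xi^L)$ is bounded by (5), and any cluster point satisfies $q_J=0$ and $g_i\le-\delta$. ∎

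**THEOREM 1.** *Let the pattern satisfy* (N). *Let $m\ge1$ in the positive case and $m\ge2$ in the real case. Then $(\mathrm{ALT}_m)$ holds if and only if* (S1) *and* (S2) *hold.*

*Proof.* ($\Leftarrow$) This is Proposition 2.

($\Rightarrow$) Fix a height. Suppose that (S1) fails, and let $B$ be a counterexample of least size. Singletons are realizable, so $|B|\ge2$.

Call $\tau\in B$ *removable* if $B\setminus\{\tau\}$ has at most $m+1$ components. By minimality, $B\setminus\{\tau\}$ is then realizable and has a standard point $\xi^\tau$. Taking leaves of spanning trees, we see that every component contains a removable term. A component with more than one term contains two.

Let $\Pi$ be a set of at most $m+1$ removable terms that meets every component, and put $J=B\setminus\Pi$. All the points $\xi^\tau$, $\tau\in\Pi$, lie in $\Xi_J$.

No point of $\Xi_J$ has all its $\Pi$-coordinates negative. Indeed, at such a point, (5) would make $p$ positive on $\operatorname{car}(\Pi)$. By (7), positivity would spread through every component, making $p$ positive on $\operatorname{car}(B)$ and every coordinate indexed by $B$ negative. By (6), $B$ would be realizable.

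In view of Proposition 3, we get a contradiction if $\Pi$ can be chosen so that
$$\sum_{\tau\in\Pi}\xi^\tau\ \text{ has all its }\Pi\text{-coordinates negative.}\tag{8}$$

Suppose first that $B$ is satisfiable. Then $\operatorname{car}(B)$ lies in no cell, so the $\tau$-coordinate of $\xi^\tau$ is zero. Hence (8) holds whenever $|\Pi|\ge2$. Take one removable term from each component, or two if $B$ is connected.

Now suppose that $B$ is not satisfiable. We are then in the real case, so $m\ge2$. The $\tau$-coordinate of $\xi^\tau$ is at most $1$, so (8) holds whenever $|\Pi|\ge3$. If $|B|\ge3$, such a choice is possible:

- With at least three components, take one removable term from each.
- With two components, take two removable terms from one and one from the other.
- With one component, a spanning tree either has three leaves or is a path. In the latter case every term is removable.

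There remains the case $B=\{\tau,\tau'\}$, where the two exponents are different. We can choose $t>0$ and $x$ with $t\tau(x)=-1$ and $t|\tau'(x)|=1/2$, and likewise with $\tau$ and $\tau'$ exchanged. Adding and applying Proposition 1 shows that $B$ is satisfiable, a contradiction. This proves (S1).

Suppose next that (S2) fails for $\pm x^a$ and $B$. Delete one member of each opposite pair in $B$, and delete the components whose carriers miss $\operatorname{car}(a)$. Let $r\le m$ components remain. Both $B\cup\{x^a\}$ and $B\cup\{-x^a\}$ are connected, so they are realizable by (S1).

On $\Xi_B$, the function $p$ has a constant value $t_j$ on the carrier of the $j$th component. The coordinate $z$ indexed by $x^a$ satisfies
$$|z|=\prod_{j=1}^rt_j^{\theta_j},\qquad \theta_j>0,\quad \sum\theta_j=1.\tag{9}$$
Each of $\pm t_j$ and $\pm z$ is a coordinate of $\xi$. Thus every linear form in $(t,z)$ agrees on $\Xi_B$ with a form having nonnegative coefficients.

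The standard points of the two realizable sets add up to $(t,z)=(2,\dots,2,0)$. This point is outside the closed cone defined by (9). Some open simplicial cone in $\mathbb R^{r+1}$ therefore contains it and misses (9). The $r+1\le m+1$ forms defining that simplicial cone contradict Proposition 3. ∎

*Example* 1. If $N=\{-1\}$, the conditions hold for every $m$. This is geometric programming. They also hold for every $m$ if $P$ is affinely independent and $N$ is satisfiable.

For an example whose Newton polytope is not a simplex, work in the positive case. Take $\pm1$, $x^4$, $y^4$, $x^4y^4$, and any finite set of terms $-x^ay^b$ with $0\le b\le\min(a,4-a)$. In either triangulation of the square, all the negative exponents lie in one triangle. Hence $(\mathrm{ALT}_m)$ holds for every $m$.

**COROLLARY 1.** *In the positive case, suppose that all coefficients are free and that every point of $P$ is a vertex of $\operatorname{conv}P$. For $m\ge1$, property $(\mathrm{ALT}_m)$ holds if and only if every set of at most $m+1$ points of $P$ is the vertex set of a face.*

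*Proof.* All carriers are singletons, so (S1) says that every such set $A$ lies in a cell of every height. If it lies in the cell of $\ell$ for the height $\mathbf 1_A$, then $1-\ell$ exposes $A$.

Conversely, if all these sets are faces, they are simplices. Interpolate $h$ on $A$ by an affine function, and subtract a large multiple of a nonnegative affine function exposing $A$. ∎

Cyclic polytopes now give patterns of arbitrarily large size in $2m+2$ variables that have $(\mathrm{ALT}_m)$ but not $(\mathrm{ALT}_{m+1})$.

## 5. DIAGONAL PATTERNS AND THE S-LEMMA

**DEFINITION 3.** A pattern in the real case is *diagonal* if all its terms have the same even degree $d$, it contains every $\pm x_i^d$, and none of its other terms is nonnegative. These other terms are called *mixed*, and they form a set $M$.

Setting one variable equal to $1$ does not affect $(\mathrm{ALT}_m)$, so inhomogeneous problems are included. Here $P$ is affinely independent. Every subset of $P$ is a cell, and the carrier of a term corresponds to its set of variables.

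For $J\subset M$, the *$J$-classes* are the classes of variables obtained by linking variables that occur in a common term of $J$. A variable that occurs in no term of $J$ forms a class by itself. A term *meets* a class if it contains one of its variables.

A *frustrated circuit* is a minimal nonsatisfiable subset $\Gamma$ of $N$. It consists of at least two mixed terms, and it is connected. Satisfiability is a linear system over $\mathbb F_2$ in the signs of the variables, so minimality gives
$$\prod_{\tau\in\Gamma}(-\tau)<0\quad\text{on }X^\circ.\tag{10}$$

**COROLLARY 2.** *For $m\ge2$, a diagonal pattern has $(\mathrm{ALT}_m)$ if and only if every frustrated circuit is an opposite pair $\Pi$ whose monomial meets at least $m+1$ of the $(M\setminus\Pi)$-classes.*

*Proof.* Condition (S1) says that every frustrated circuit is an opposite pair. In (S2), we may enlarge $B$ to contain all other terms of $N$, including the $-x_i^d$, supported in the $(M\setminus\Pi)$-classes met by the pair. This gives the stated count. ∎

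*Example* 2. For $d=2$, Corollary 2 requires that changes of sign of the variables make all mixed coefficients nonpositive. Thus, for patterns with a free diagonal, the sufficient condition known from [12, 19] is necessary already for two constraints.

For even $d\ge4$, take a graph containing a cycle. For each edge $ij$, allow a free coefficient on the product of $x_ix_j$ with $d-2$ new variables. This pattern tolerates exactly $d-2$ constraints.

For one constraint, a second structure appears.

**DEFINITION 4.** A set $\Pi\subset M$ is a *block* if it is of one of the following kinds.

(I) It is an opposite pair whose monomial meets at least two $(M\setminus\Pi)$-classes.

(II) It is the edge set of a connected multigraph whose vertices are monomials $u_1,\dots,u_s$ of degree $d/2$. An edge between $u_i$ and $u_j$, $i\ne j$, is a term $\pm u_iu_j$. No $(M\setminus\Pi)$-class meets two different vertices.

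Two parallel edges count as a cycle.

**THEOREM 2.** *A diagonal pattern has $(\mathrm{ALT}_1)$ if and only if there are pairwise disjoint blocks such that every frustrated circuit is one of the blocks of kind* (I) *or is a cycle in one of the blocks of kind* (II).

For $d=2$, the connected components of $M$ are blocks of kind (II), and we recover the S-lemma. The proof of necessity uses the next two propositions.

We apply Proposition 3 with $h=0$. By homogeneity, all the sets $\Xi^R$ coincide, and their points are regular. For $J\subset M$, the set $\Xi_J$ is parametrized by those $x\in\mathbb R^n$ for which $x_i^d$ has a constant value $t_I$ on each $J$-class $I$ and all terms of $J$ are nonpositive. There,
$$|\tau|=\prod_It_I^{\alpha_\tau(I)},$$
where the *weight* $\alpha_\tau(I)$ is the degree of $\tau$ in the variables of $I$, divided by $d$.

**PROPOSITION 4.** *Assume $(\mathrm{ALT}_1)$. Let $J,\Pi\subset M$ be disjoint. Suppose that $J\cup\Pi$ is not satisfiable, but becomes satisfiable when any one member of $\Pi$ is deleted.*

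(i) *If $|\Pi|=2$, its terms have equal weights on every $J$-class, and they meet at least two $J$-classes.*

(ii) *If $|\Pi|=3$, no $J$-class meets all three of its terms.*

*Proof.* At no point of $\Xi_J$ are all terms of $\Pi$ negative. Otherwise the classes with $t_I=0$ would miss $\Pi$, and we could assign signs in those classes so as to satisfy $J\cup\Pi$. On the other hand, for any positive values $t_I$, there is a point of $\Xi_J$ at which a prescribed member of $\Pi$ is positive and the others are negative.

(i) If the weights differ, there are points of $\Xi_J$ at which $(\tau_1,\tau_2)$ equals $(-1,1/2)$ and $(1/2,-1)$. This contradicts Proposition 3.

If only one class $I$ is met, then $|\tau_1|=|\tau_2|=t_I$. The forms $2\tau_1-t_I$ and $2\tau_2-t_I$ are never both negative on $\Xi_J$. They are both negative at the sum of the two points with $(\tau_1,\tau_2)=\pm(1,-1)$, which is again a contradiction.

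(ii) Apply (i) with $J\cup\{\tau_3\}$ in place of $J$. It follows that $\tau_1$ and $\tau_2$ have equal weights on the $J$-classes missing $\tau_3$, and that these weights have a positive sum $\gamma_3$. Define $\gamma_1,\gamma_2>0$ in the same way.

If some class meets all three terms, the total weight of $\tau_1$ gives $\gamma_2+\gamma_3<1$. After relabeling, we may assume that $\gamma:=\gamma_3<1/2$. Put
$$q=\sum_I\alpha_{\tau_3}(I)t_I+\tau_3+\sum_{I\text{ missing }\tau_3}t_I\ge0,\qquad g_i=q+\eta\tau_i\quad(i=1,2),$$
where $\eta$ is the least positive weight of $\tau_3$. If both $g_i$ were negative at a point of $\Xi_J$, then $\tau_1,\tau_2<0$, and so $\tau_3\ge0$. This would give $q\ge\eta\max_It_I\ge\eta|\tau_i|$, which is impossible.

Since $\gamma_2>0$, some class $I_0$ meets $\tau_1$ and $\tau_3$ and misses $\tau_2$. Put $\theta=\alpha_{\tau_1}(I_0)$. Take $t_I=\delta^2$ on the classes missing $\tau_3$, $t_{I_0}=e^{\pm\delta}$, and $t_I=1$ elsewhere. We obtain two points of $\Xi_J$ with $\tau_3<0$ and $q=O(\delta^2)$, at which
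$$(\tau_1,\tau_2)=\delta^{2\gamma}(-e^{\theta\delta},1)\quad\text{and}\quad(\tau_1,\tau_2)=\delta^{2\gamma}(e^{-\theta\delta},-1).$$
Combine them with weights $1$ and $e^{\theta\delta}$. Both $g_i$ then have the value
$$O(\delta^2)+\eta\delta^{2\gamma}(1-e^{\theta\delta}).$$
This is negative for small $\delta>0$, because $1+2\gamma<2$. It contradicts Proposition 3. ∎

**PROPOSITION 5.** *Assume $(\mathrm{ALT}_1)$. Every frustrated circuit $\Gamma$ is an opposite pair or has the form*
$$\pm v_1v_2,\ \pm v_2v_3,\ \dots,\ \pm v_sv_1\qquad(s\ge3),$$
*where the $v_j$ are monomials of degree $d/2$ in disjoint sets of variables.*

*Proof.* We apply Proposition 4 with $J=\Gamma\setminus\Pi$. If $|\Gamma|=2$, part (i) shows that $\Gamma$ is an opposite pair. Let $|\Gamma|\ge3$.

By (ii), no variable occurs in three terms of $\Gamma$. By (i), every variable of $\Gamma$ occurs in exactly two terms, with equal exponents. By (ii) again, no term shares variables with three other terms.

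If a term had only one neighbor, the two would have the same monomial and no further neighbors. Since $\Gamma$ is connected, its terms therefore form a cycle $\pm v_jv_{j+1}$, with the $v_j$ in disjoint variables.

For $s=3$, the equal degrees of the terms give $\deg v_j=d/2$. For $s\ge4$, apply (i) to the two neighbors of $\pm v_jv_{j+1}$. This gives $\deg v_j=\deg v_{j+1}$. ∎

*Proof of Theorem* 2. ($\Rightarrow$) Proposition 5 has the following consequence, which we use twice:
$$\text{deleting one term of a frustrated circuit contained in }J\text{ does not change the }J\text{-classes.}\tag{11}$$

Let $\Gamma$ be a frustrated circuit with at least three terms. Let $\Pi\subset M$ be maximal among the sets that contain $\Gamma$ and form a 2-connected multigraph on monomials of degree $d/2$ in disjoint variables. As before, the edges are signed products of their ends. By Proposition 5, every frustrated circuit inside $\Pi$ is a cycle of this multigraph. Hence every forest in $\Pi$ is satisfiable.

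*Step* 1. *Suppose that $O\subset M\setminus\Pi$, and that the union of $O$ with any forest of $\Pi$ is satisfiable. Then no $O$-class meets two vertices of $\Pi$.*

Suppose that an $O$-class meets the vertices $u\ne u'$. By Menger's theorem, there are disjoint paths, possibly trivial, from $u$ and $u'$ to distinct vertices of $\Gamma$, meeting $\Gamma$ only at their ends. Delete three edges of $\Gamma$ so that these ends lie in different arcs.

Let $J$ consist of $O$, the two paths, and the remaining edges of $\Gamma$. Adding any two of the deleted edges gives the union of $O$ with a forest, so Proposition 4(ii) applies. One $J$-class meets the edges bounding both arcs, and hence meets all three deleted edges. This is a contradiction.

*Step* 2. *No frustrated circuit has terms both inside and outside $\Pi$.*

Otherwise choose such a circuit $\Gamma'$ with $O=\Gamma'\setminus\Pi$ of least size. Every proper subset of $O$ then satisfies the hypothesis of Step 1.

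If $\Gamma'$ is an opposite pair, it adds a parallel edge to $\Pi$, contrary to maximality. So $\Gamma'$ is a cycle on monomials $v_j$ as in Proposition 5.

If $|O|=1$, the other terms form a path with at least two edges. The common factor of two consecutive edges is both a $v_j$ and a vertex of $\Pi$, and the same is then true of the cofactors. Thus $O$ is a new edge between vertices of $\Pi$, again contrary to maximality.

If $|O|\ge2$, take a maximal run of consecutive terms of $O$, with ends $v\ne v'$. The monomial $v$ divides a term of $\Pi$. By Step 1, applied to the first term of the run, $v$ meets only one vertex of $\Pi$. Comparing degrees, we see that $v$ is that vertex. The same holds for $v'$. By Step 1, the run must be all of $O$.

If an interior monomial of the run met a vertex $u$ of $\Pi$, Step 1 applied to the two subruns would give both $u=v$ and $u=v'$. Hence $O$ is a path from $v$ to $v'$ whose interior monomials involve only new variables. Adding it to $\Pi$ contradicts maximality.

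*Step* 3. *The set $\Pi$ is a block of kind* (II).

Otherwise take a minimal $O\subset M\setminus\Pi$ for which an $O$-class meets two vertices. By (11), $O$ contains no frustrated circuit. By Step 2, its union with any forest is satisfiable. This contradicts Step 1.

Two blocks $\Pi,\Pi'$ obtained in this way are equal or disjoint. Indeed, suppose that they share a term and that $\Pi'\not\subset\Pi$. By 2-connectivity, some cycle of $\Pi'$ has terms both inside and outside $\Pi$. Consider a maximal run of outside terms. Its ends divide terms of $\Pi$ and, by Step 3, each meets only one vertex of $\Pi$. They are therefore distinct vertices of $\Pi$ joined by the run, contrary to Step 3.

Every remaining frustrated circuit is an opposite pair $\{\pm x^a\}$. By Step 2 it is disjoint from these blocks, and so it is disjoint from all other frustrated circuits. Suppose that it is not a block of kind (I). Choose a minimal $J\subset M\setminus\{\pm x^a\}$ for which $x^a$ meets only one $J$-class. By (11), $J$ is satisfiable. Hence $J\cup\{x^a\}$ and $J\cup\{-x^a\}$ are satisfiable. This contradicts Proposition 4(i).

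($\Leftarrow$) We now use relaxed points consisting of the following data:

- a vector $y\in\mathbb R^n_+$;
- for each block $\{\pm x^a\}$ of kind (I), a number $z$ with $|z|\le y^{a/d}$;
- for each block of kind (II), with vertices $u_i=x^{e_i}$, a positive semidefinite matrix $Q$ with $Q_{ii}\le y^{2e_i/d}$.

They form a closed convex cone. Give the pure terms the relaxed values $\pm y_i$, the terms in blocks the values $\pm z$ or $\pm Q_{ij}$, and every other term $\tau$ the value $-y^{a(\tau)/d}$.

Each $f\in\mathcal F(\mathcal T)$ then defines a convex, positively homogeneous function $\hat f$. Each $x$ gives a relaxed point with $y_i=x_i^d$, $z=x^a$, and $Q_{ij}=u_i(x)u_j(x)$, at which $\hat f\le f(x)$.

Suppose that $f_0,f_1$ are negative at a positive combination of points. The closed convex set $\{\hat f_0\le-1,\ \hat f_1\le-1\}$ is then nonempty. On it, first minimize $\sum y_i$, then maximize the total trace of the matrices, and take an extreme point of the resulting compact face. Diagonal entries do not occur in the $\hat f_i$, so $Q_{ii}=y^{2e_i/d}$.

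Fix a block $\Pi$. Every other block is supported in a single $(M\setminus\Pi)$-class. We may therefore *scale a class*, multiplying its coordinates $y_i$ and the data of the other blocks supported in it by one positive number. This preserves all constraints except those of $\Pi$, and the relaxed values outside $\Pi$ depend linearly on the scale factors.

If $\Pi$ is of kind (I) and $|z|<y^{a/d}$, vary $z$ and scale two classes met by $x^a$.

If $\Pi$ is of kind (II) and $Q$ has rank $r\ge2$, write $Q=VV^{\mathsf T}$, where $V$ has $r$ columns. Replace $Q$ by $Q'=V(\mathrm{Id}+S)V^{\mathsf T}$, with $S$ small and symmetric. Scale all classes meeting $u_i$ by $Q'_{ii}/Q_{ii}$, or by $1$ if $Q_{ii}=0$.

In either case we obtain an affine family of relaxed points, of dimension at least three, on which $\hat f_0$ and $\hat f_1$ are affine. This contradicts extremality.

Hence $|z|=y^{a/d}$ in every block of kind (I), and each matrix has the form $Q=vv^{\mathsf T}$. Every term $\tau$ thus has a relaxed value of modulus $y^{a(\tau)/d}$.

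The terms with negative relaxed value contain no frustrated circuit. This is clear for an opposite pair. For a cycle, (10) says that $\prod(-\tau)=-\prod u_i^2$. The corresponding product of relaxed values is then $-\prod v_i^2\le0$.

We can therefore choose $x$ with $x_i^d=y_i$, and with signs that make all these terms negative. Then $f_i(x)\le\hat f_i\le-1$ for $i=0,1$, and Proposition 1 applies. ∎

## 6. LAGRANGE MULTIPLIERS AND DUALITY

We return to an arbitrary pattern satisfying (N). Assume that $\pm1\in\mathcal T$ and that (S1) and (S2) hold for $m$. Let $Y\ne\{0\}$, $Z$, and $W$ be finite-dimensional spaces. Let $C\subset Y$ and $D\subset Z$ be pointed closed convex cones with nonempty interiors and dual cones $C^+,D^+$. For $A\subset Y$, write
$$\operatorname{WMin}A=\{y\in A:A\cap(y-\operatorname{int}C)=\emptyset\}.$$

Consider the set-valued maps
$$F(x)=\sum_{\tau\in\mathcal T}\tau(x)C_\tau,\qquad G(x)=\sum_{\tau\in\mathcal T}\tau(x)D_\tau.$$
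Here $C_\tau\subset C$ and $D_\tau\subset D$ are nonempty convex sets, and they are singletons whenever $\tau$ changes sign. Put $S=\{x\in X:G(x)\cap(-D)\ne\emptyset\}$.

**THEOREM 3** (Lagrange Multiplier Theorem). *Let $\dim Y+\dim Z\le m+1$. Then $(F\times G)(X)+\operatorname{int}(C\times D)$ is convex. If $G(X)$ meets $-\operatorname{int}D$ and $\bar y\in\operatorname{WMin}F(S)$, there is a linear map $T:Z\to Y$ with $T(D)\subset C$ such that*
$$\bar y\in\operatorname{WMin}\bigcup_{x\in X}\big(F(x)+T[G(x)]\big).\tag{12}$$

*Proof.* Put $K=C\times D$. Let $v$ be a convex combination of a point of $(F\times G)(x_1)$ and a point of $(F\times G)(x_2)$. For each term of constant sign, the two chosen coefficients can be replaced by one convex combination of them. Thus $v$ is a convex combination of two values of a single map $\Phi=\sum\tau c_\tau$ with $c_\tau\in C_\tau\times D_\tau$.

Let $k\in\operatorname{int}K$. Since $\pm1\in\mathcal T$ and $K-K=Y\times Z$, Proposition 2 applies to $\Phi-v-k$. It gives $v+k\in\Phi(X)+\operatorname{int}K$, which proves convexity.

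The point $(\bar y,0)$ is outside this open convex set. Separation gives a nonzero $(\varphi,\psi)\in C^+\times D^+$ such that
$$\varphi(y)+\psi(z)\ge\varphi(\bar y)\qquad(x\in X,\ y\in F(x),\ z\in G(x)).$$
Slater's condition gives $\varphi\ne0$. Choose $\bar x\in S$ with $\bar y\in F(\bar x)$, and choose $\bar z\in G(\bar x)\cap(-D)$. The inequality forces $\psi(\bar z)=0$.

As in [13, Theorem 3], take $T=\psi(\cdot)c_0$, where $c_0\in\operatorname{int}C$ and $\varphi(c_0)=1$. Then $\bar y$ belongs to the union in (12) and minimizes $\varphi$ on it. ∎

Together with weak duality [13, Theorems 5 and 6], relation (12) gives strong duality for the Lagrange dual of [13]. Our last result allows equality constraints and gives (A1) itself.

**THEOREM 4.** *Let $\dim Y+\dim Z+\dim W\le m+1$, and put $K=C\times D\times\{0_W\}$. Let $\Phi=(F,G,H):X\to Y\times Z\times W$ be single-valued, with $\lambda\circ\Phi\in\mathcal F(\mathcal T)$ for every $\lambda\in K^+$. Suppose that $\lambda_0\circ\Phi$ has compact sublevel sets in $X$ for some $\lambda_0\in K^+$. Then $\Phi(X)+K$ is convex. In particular, assumption* (A1) *of* [13] *holds.*

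*Proof.* Fix $e\in\operatorname{int}C\times\{0\}\times\{0\}$. Let $K_j$ be the cone of vectors on which $\lambda_0$ and all $\lambda\in K^+$ with $\|\lambda\|\le j\lambda(e)$ are nonnegative. Each $K_j$ contains $K$ and a half-ball centered at $e$, so it has nonempty interior. The cones $K_j$ decrease to $K$, because the functionals with $\lambda(e)>0$ are dense in $K^+$.

We can write $\Phi=\sum\tau c_\tau$ with $c_\tau\in K_j$. Indeed, a coefficient of restricted sign already lies in $K$, and a free coefficient is a difference of two elements of $K_j$.

Let $v\in\operatorname{conv}\Phi(X)$, and choose $e_j\in\operatorname{int}K_j$ with $e_j\to0$. Proposition 2 gives points $x_j$ with $\Phi(x_j)\in v+e_j-K_j$. The values $\lambda_0(\Phi(x_j))$ are bounded above, so $(x_j)$ has a cluster point $x\in X$. Then $v-\Phi(x)\in\bigcap_jK_j=K$.

Thus $\Phi(X)+K$ is convex. So is $\Phi(X)+\operatorname{int}C\times D\times\{0_W\}$, and this is (A1) by [13, Proposition 1]. ∎

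*Remark* 3. Take $Y=\mathbb R$, $Z=\mathbb R^m$, the usual cones, and single-valued data. Under the hypotheses of Theorem 1, Proposition 1 shows that if (S1) or (S2) fails, some program with the given pattern satisfies Slater's condition, has a finite value, and has no Lagrange multiplier. Hence, in that range, the support conditions in Theorem 3 cannot be weakened.

## REFERENCES

1. V. Chandrasekaran, T. Duff, J. I. Rodriguez, and K. Shu, Lagrangian dual sections: A topological perspective on hidden convexity, arXiv:2510.06112, 2025.
2. V. Chandrasekaran and P. Shah, Relative entropy relaxations for signomial optimization, *SIAM J. Optim.* **26** (2016), 1147–1173.
3. M. De Lara and J.-B. Hiriart-Urruty, A fresh geometrical look at the general S-procedure, arXiv:2102.05886, 2021.
4. L. L. Dines, On the mapping of quadratic forms, *Bull. Amer. Math. Soc.* **47** (1941), 494–498.
5. R. J. Duffin, E. L. Peterson, and C. Zener, "Geometric Programming: Theory and Application," Wiley, New York, 1967.
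6. E. Feliu, J. Ferrer, and M. L. Telek, Copositivity, discriminants and nonseparable signed supports, preprint, 2025.
7. J. Forsgård and T. de Wolff, The algebraic boundary of the sonc-cone, *SIAM J. Appl. Algebra Geom.* **6** (2022), 468–502.
8. K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47 (the origin of the notion of convexlikeness).
9. I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky, "Discriminants, Resultants, and Multidimensional Determinants," Birkhäuser, Boston, 1994.
10. S. Hu, G. Li, and L. Qi, A tensor analogy of Yuan's theorem of the alternative and polynomial optimization with sign structure, *J. Optim. Theory Appl.* **168** (2016), 446–474.
11. S. Iliman and T. de Wolff, Amoebas, nonnegative polynomials and sums of squares supported on circuits, *Res. Math. Sci.* **3** (2016), Article 9.
12. S. Kim and M. Kojima, Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations, *Comput. Optim. Appl.* **26** (2003), 143–154.
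13. Z.-F. Li and G.-Y. Chen, Lagrangian multipliers, saddle points, and duality in vector optimization of set-valued maps, *J. Math. Anal. Appl.* **215** (1997), 297–316.
14. R. Murray, V. Chandrasekaran, and A. Wierman, Newton polytopes and relative entropy optimization, *Found. Comput. Math.* **21** (2021), 1703–1737.
15. G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Math. Oper. Res.* **23** (1998), 339–358.
16. I. Pólik and T. Terlaky, A survey of the S-lemma, *SIAM Rev.* **49** (2007), 371–418.
17. B. Reznick, Forms derived from the arithmetic-geometric inequality, *Math. Ann.* **283** (1989), 431–464.
18. M. Ruiz Galán, A theorem of the alternative with an arbitrary number of inequalities and quadratic programming, arXiv:1610.00888, 2016.
19. S. Sojoudi and J. Lavaei, Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure, *SIAM J. Optim.* **24** (2014), 1746–1778.
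20. A. L. Wang and F. Kılınç-Karzan, On the tightness of SDP relaxations of QCQPs, *Math. Program.* **193** (2022), 33–73.
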